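# Limits of In-context Opponent Modeling from Trajectory Fragments

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context opponent modeling infers whom an agent is facing from fragments of that opponent's earlier trajectories. Jing et al. (2024) justify this approach for memoryless opponents. We ask how much of each trajectory must be kept when the opponent privately draws one of $m$ memoryless policies, or *modes*, in every episode. We consider known finite partially observed games of horizon $L\ge3$, finite libraries that contain the true opponent, and contexts that omit rewards.

In the worst case, sublinear regret requires exactly one randomly placed step per episode for one mode, and exactly three for two modes. For $m\ge3$, the required number lies between $L-\lfloor (L-1)/m\rfloor$ and $L-\lfloor (L-2)/(2m-2)\rfloor$. A third mode therefore raises the requirement from three steps to two thirds of the episode. The lower bound applies to every algorithm that learns only from fragments. It uses stochastic modes, and we do not quantify its game size or payoff gap. For any fixed fragment size, a three-mode game with a long enough horizon has a payoff gap arbitrarily close to one.

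The main tool is an exact threshold-degree theorem. Over arbitrary finite alphabets, signed sums of $m\ge3$ nonnegative product functions of $n$ variables have worst-case threshold degree $n-\lfloor n/m\rfloor$.

## 1 Introduction

An agent that adapts to an opponent in context must decide what to put in that context. **Transformer Against Opponent (TAO)**, due to Jing et al. (2024), uses one short fragment from each stored opponent trajectory. Its experiments use 20 consecutive steps from episodes of up to 100. The accompanying theory relates TAO to **Posterior Sampling in Opponent Modeling (PSOM)**, which conditions on the opponent's observations and actions. Their Theorem 3.2 says that PSOM finds an optimal response whenever ordinary **Posterior Sampling (PS)**, which conditions on the agent's own transitions and rewards, does so.

That analysis assumes memoryless opponents. Several scripts in the same paper fall just outside this class. For example, `FixOnePolicy` and `FixThreePolicy` draw one of two or three targets and pursue it for a whole episode. How far can the guarantee be extended to opponents that make one hidden draw?

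Known results suggest that a few steps should suffice. Mixtures of $m$ product distributions are determined by marginals of order $O(m)$ (Chen & Moitra, 2019). Latent MDPs with $m$ contexts can be learned using tests built from $2m-1$ checkpoints (Kwon et al., 2024). Neither number depends on the horizon.

We show that in partially observed games this picture holds for two modes and fails for three. Our results are as follows, all for contexts without rewards:

1. We determine the exact worst-case number of steps for one and two modes. For $m\ge3$ stochastic modes and $L\ge2m$, we show that only $\Theta(L/m)$ steps can safely be *discarded*.
2. For each fixed fragment size, we construct a game with two three-mode opponents whose fragments are identically distributed, although confusing them costs almost the entire payoff. PS learns in this game and PSOM does not.
3. We identify two conditions that restore a horizon-free answer. Deterministic modes need at most $m$ scattered steps, and modes that generate Markov trajectories need at most $4m-2$.

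**Related work** is discussed in Appendix A, and all proofs are in Appendix B.

## 2 Problem Formulation

Fix a known finite partially observed game with horizon $L$, in which the controlled agent's return lies in $[0,1]$. The opponent's *step* at time $t$ is its observation–action pair $x_t=(o_t,a_t)$, where $o_t$ includes $t$. Its *record* is $x=(x_1,\dots,x_L)$.

A *mode* is a memoryless policy $\sigma$, and we write $\sigma(x_t)=\sigma(a_t\mid o_t)$. An **$m$-mode opponent** has at most $m$ modes $\sigma_j$. At the start of each episode it privately draws mode $j$ with probability $\alpha_j>0$, independently of earlier episodes.

### 2.1 Opponent Modeling from Fragments

The true opponent is drawn once from a known prior on a library of $K$ such opponents. Let $V_k(\pi)$ be the expected return of policy $\pi$ against opponent $k$. Let $\pi_k$ maximize $V_k$ over a fixed policy class. If opponent $k$ is the true one, an episode played with $\pi$ incurs regret $V_k(\pi_k)-V_k(\pi)$. *Bayesian regret* is the expected sum of these quantities over $E$ episodes.

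**PSOM with $H$ steps** repeats the following:

1. Sample $k$ from the posterior and play $\pi_k$.
2. Observe the opponent's record at a uniformly random set of $H$ times.
3. Update the posterior with the exact likelihood of that fragment.

Let $H^*(m,L)$ be the least $H\ge1$ for which this procedure has Bayesian regret $o(E)$ for every game of horizon $L$, every finite library of $m$-mode opponents and every prior.

Our lower bounds take a common form. A **blind pair of order $h$ and gap $\Delta>0$** is a game with two opponents $\theta\in\{-1,1\}$ such that:

- The agent's only decision is a guess $b\in\{-1,1\}$. It is made at the start of the episode and does not affect the record.
- The expected return is $(1+b\theta\Delta)/2$.
- The two opponents' records have the same law on every set of at most $h$ times.

Suppose an algorithm learns only from at most $h$ opponent steps per episode. Its data are independent of $\theta$, even if it chooses the times adaptively. Under the uniform prior, its Bayesian regret is exactly $E\Delta/2$.

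### 2.2 Rationale behind the Formulation

**Why an exact posterior?** It separates the information in the context from the difficulty of training a network. We also let the learner retain all fragments, so the lower bounds hold for any number of stored trajectories.

**Why omit rewards?** PSOM, as analyzed by Jing et al., uses observation–action pairs only. The implemented TAO also stores the opponent's rewards. Our lower bounds cover that variant in general-sum games, because the opponent's reward can be set to zero throughout.

**Main challenge.** What the opponent observes can depend on its earlier actions through the hidden state. The game can therefore choose which histories lead to a revealing situation, and this selection can cancel every low-order correlation.

## 3 Theoretical Analysis

### 3.1 The Number of Steps to Keep

**Theorem 3.1** (Fragment thresholds). *For $L\ge3$, we have $H^*(1,L)=1$ and $H^*(2,L)=3$. For $m\ge3$,*

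$$L-\left\lfloor\frac{L-1}{m}\right\rfloor\;\le\;H^*(m,L)\;\le\;L-\left\lfloor\frac{L-2}{2m-2}\right\rfloor .$$

*At or above the upper bounds, PSOM has Bayesian regret $O(\sqrt E)$, with an instance-dependent constant. For $m\ge2$, the lower bounds are witnessed by blind pairs.*

For example, $67\le H^*(3,100)\le76$. On every blind pair, PS has regret $O(\sqrt E)$, since its rewards distinguish the opponents (Lemma B.1). The comparison of PSOM with PS thus fails for three-mode opponents, even when well over half of each episode is kept.

### 3.2 The Cost of Missing Steps

The gap in Theorem 3.1 may be very small. With a longer horizon, it can be nearly the largest possible.

**Theorem 3.2** (Nearly maximal loss). *For every $h\ge1$ and $\varepsilon\in(0,1)$, there is a blind pair of three-mode opponents with order $h$ and gap at least $1-\varepsilon$. Its horizon and alphabets are finite and depend on $h$ and $\varepsilon$.*

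Here a single complete record identifies the opponent with probability at least $1-\varepsilon/2$. No number of fragments of size $h$, taken from separate episodes, gives any information.

### 3.3 An Exact Threshold-Degree Theorem

A function on a product of $n$ sets has *degree at most $r$* if it is a sum of functions that each depend on at most $r$ coordinates. The *threshold degree* of a nowhere-zero function is the least degree of a function with the same sign. A finitely supported function has *vanishing $h$-marginals* if summing out all but any $h$ coordinates gives zero.

**Theorem 3.3** (Sums of product functions). *Let $m\ge3$ and $n\ge1$.*

*(i) Consider the nowhere-zero functions $\sum_{j=1}^m c_j\prod_{t=1}^n w_{jt}(z_t)$ on products of finite sets, with $c_j\in\mathbb R$ and $w_{jt}\ge0$. Their largest threshold degree is exactly $n-\lfloor n/m\rfloor$.*

*(ii) Put $d=m-1$ and $f(s)=1-\sum_{j=1}^d e^{s_j}$. For every $z^0\in(\mathbb Q^d)^n$, there is a finitely supported $\Psi:(\mathbb Q^d)^n\to\mathbb R$ with vanishing $(n-\lfloor n/m\rfloor-1)$-marginals such that*

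$$\Psi(z^0)\ne0\qquad\text{and}\qquad \Psi(z)\,f(z_1+\dots+z_n)\ge0\quad\text{for all }z .$$

Intuitively, two product functions can be compared by taking logarithms, so the boundary between them is flat. With three or more, the boundary $f=0$ is curved. The proof turns a hypothetical low-degree sign representation into an exponential polynomial that vanishes on this boundary and has fewer than $m$ exponents. It then shows that no such nonzero function exists.

## 4 Further Analysis

**Question 1.** *Are consecutive fragments as good as scattered steps?*

They are not, even for the simplest mixed opponents. Let opponent $\theta$ draw a uniform sign $\xi$. It plays $\xi$ at time $1$, plays $\theta\xi$ at time $L$, and plays $0$ otherwise. It observes only the time. Pay the agent $(1+b\,a_1a_L)/2$. Each opponent has two deterministic modes and the gap is one, but every fragment of fewer than $L$ consecutive steps is independent of $\theta$.

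**Question 2.** *What happens when all modes are deterministic scripts?*

**Proposition 4.1.** *If all modes are deterministic, PSOM with $\min\{m,L\}$ steps has Bayesian regret $O(\sqrt E)$. For $m\ge2$ and $L>4(m-1)^3$, this is optimal: there is a blind pair of order $m-1$ with deterministic modes.*

**Question 3.** *Does full observation help?*

**Proposition 4.2.** *Suppose the record is a Markov chain under each mode and each library response. Then PSOM with $\min\{4m-2,L\}$ steps has Bayesian regret $O(\sqrt E)$. For $L\ge2m-1$, this class contains a blind pair of order $2m-2$.*

The hypothesis holds when both players observe the state and the responses are memoryless.

**Question 4.** *Can a different context remove the obstruction?*

Yes. By Lemma B.1, storing the agent's own return with each fragment gives regret $O(\sqrt E)$ for every finite library. In zero-sum games it also suffices to store the opponent's reward at a uniformly random time.

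## 5 Concluding Remarks

Fragments of an opponent's behavior are enough for memoryless opponents. If the steps are scattered, the guarantee extends with a horizon-free fragment size to two modes, to deterministic modes and to Markov records. In general partially observed games it stops at three stochastic modes, where most of the episode may be needed. **Limitations and future work** are listed in Appendix C.

## A Related Work

**In-context posterior sampling.** Lee et al. (2023) relate supervised pretraining to posterior sampling, and Jing et al. (2024) adapt that argument to opponents. Our results concern extensions of the latter's guarantee and are consistent with it for memoryless opponents. Lemma B.1 is a routine use of the information-theoretic method of Russo & Van Roy (2016).

**Mixtures and latent MDPs.** Chen & Moitra (2019) and Kwon et al. (2023) identify mixtures from moments of order $O(m)$, when the relevant variables are independent given the component. Kwon et al. (2024) allow component-dependent transitions, using observed states and interventions. Proposition 4.2 adapts the standard rank argument of this literature, and its lower bound is classical moment matching. Theorems 3.1 and 3.2 show that no horizon-free bound on the order of marginals holds in general partially observed games.

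**Threshold degree.** Bogdanov et al. (2016) develop the duality between low-degree representation and indistinguishable marginals. Sherstov (2010) proves that an intersection of two Boolean halfspaces can have threshold degree $\Omega(n)$. Combined with our Lemma B.4, his theorem would give $H^*(3,L)=\Omega(L)$ with an unspecified constant. Theorem 3.3 gives the exact threshold degree for sums of products over unrestricted finite alphabets, and a fraction that tends to one with $m$. It does not improve the Boolean result.

**Proof ideas.** The maximal-cone argument in B.4 is standard in real algebra. The passage to leading terms is in the spirit of Einsiedler et al. (2003). The amplification in Theorem 3.2 rests on the phenomenon behind the unbounded approximate degree of OR (Nisan & Szegedy, 1994). We prove the forms that we need.

## B Detailed Theoretical Analysis

### B.1 Posterior Sampling and Blind Pairs

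Fix an agent policy $\pi$. Summing the probability of an episode over everything outside the record gives

$$P^\pi(x_{\le t})=G^\pi(x_{\le t})\sum_j\alpha_j\,w_j(x_{\le t}),\qquad w_j(x_{\le t})=\prod_{i\le t}\sigma_j(x_i).\tag{1}$$

The factor $G^\pi(x_{\le t})=\prod_{i\le t}G^\pi(o_i\mid x_{<i})$ does not depend on the opponent. Neither does the conditional law of the rest of the episode given $x$. Hence two opponents with the same record law give the same return.

**Lemma B.1.** *Consider posterior sampling with any finite-valued feedback per episode. Suppose that, under each library response, opponents with different expected returns have different feedback laws. Then its Bayesian regret is $O(\sqrt E)$.*

*Proof.* Let $\mu$ be the current posterior, and let $Q^k_l$ be the feedback law when $\pi_k$ meets opponent $l$. The information gained in the episode is

$$I(\mu)=\sum_{k,l}\mu_k\mu_l\,\mathrm{KL}\Big(Q_l^k\,\Big\|\,\sum_i\mu_iQ_i^k\Big).$$

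Its expectations sum over episodes to at most $\log K$.

The expected regret of the episode is $\sum_{k,l}\mu_k\mu_l\,(V_l(\pi_l)-V_l(\pi_k))$. If the $(k,l)$ term is positive, then $V_k$ and $V_l$ differ at $\pi_k$ or at $\pi_l$. Otherwise we would have $V_l(\pi_l)=V_k(\pi_l)\le V_k(\pi_k)=V_l(\pi_k)$.

Let $\tau$ be the least nonzero total variation distance between feedback laws. For each positive term, Pinsker's inequality gives $I(\mu)\ge\tau^2\min(\mu_k,\mu_l)^2\ge\tau^2(\mu_k\mu_l)^2$. By Cauchy–Schwarz, the total regret is at most $K^2\tau^{-1}\sqrt{E\log K}$. ∎

For the upper bounds, it therefore suffices to show that distinct record laws differ on some set of at most $H$ times.

Conversely, let $P_+\ne P_-$ be record laws that the agent cannot influence and that agree on every $h$ times. Choose an event $B$ with $P_+(B)>P_-(B)$, and put $\varphi=\mathbf 1_B-(P_+(B)+P_-(B))/2$. Paying $(1+b\varphi(x))/2$ gives a blind pair of order $h$. The hidden state stores the record, and idle steps can lengthen the horizon.

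### B.2 Proof of Theorem 3.1

We begin with the upper bounds.

**Lemma B.2.** *Let $F(z)=\sum_{j=1}^M c_j\prod_{t=1}^n w_{jt}(z_t)$, with $w_{jt}\ge0$, be nonzero throughout a finite set $Z$. Some function of degree at most $n-\lfloor n/M\rfloor$ has the sign of $F$ on $Z$. If $M\le2$, degree one suffices.*

*Proof.* A small perturbation makes every $w_{jt}$ positive and preserves the signs on $Z$. Choose disjoint blocks $B_1,\dots,B_M\subseteq[n]$ of size $\lfloor n/M\rfloor$. Divide $F$ by the positive function $\prod_j\prod_{t\in B_j}w_{jt}(z_t)$. The $j$th term then does not depend on the coordinates in $B_j$.

If $M\le2$, the sign is either constant or the sign of the logarithm of a ratio of two products. That logarithm has degree at most one. ∎

**Upper bounds.** Fix an agent policy and two $m$-mode opponents with different record laws. By (1), the difference of their laws up to time $t$ is

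$$\nu_t(x_{\le t})=G(x_{\le t})\sum_jc_jw_j(x_{\le t}).$$

There are at most $m$ positive and at most $m$ negative coefficients $c_j$.

Let $t$ be the first time at which $\nu_t\ne0$, and let $Z$ be the support of $\nu_t$. The factor $G$ is positive on all prefixes of members of $Z$. Therefore

$$\sum_jc_jw_j(x_{\le i})=0\qquad\text{for all }x\in Z\text{ and }0\le i<t.\tag{2}$$

Call a step $y$ *informative* if $\sigma_j(y)$ is not constant in $j$. Suppose first that no member of $Z$ has an informative step before time $t$. Then the sign of $\nu_t$ on $Z$ depends only on $x_t$, so the marginal at time $t$ is nonzero.

Otherwise, let $u<t$ be the latest time at which some $x^*\in Z$ has an informative step. Put

$$Z'=\{x\in Z:\ x_u=x_u^*,\ x_t=x_t^*\}.$$

For $x\in Z'$, write $b_j=c_jw_j(x_{<u})$. The steps strictly between $u$ and $t$ multiply all terms by the same positive number. Hence

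$$\operatorname{sign}\nu_t(x)=\operatorname{sign}\sum_jb_j\,\sigma_j(x_u^*)\,\sigma_j(x_t^*).$$

By (2), $\sum_jb_j=0$ and $\sum_jb_j\sigma_j(x_u^*)=0$. Choose two indices at which $\sigma_j(x_u^*)$ differs. Subtracting a fixed combination of these two relations eliminates both indices from the displayed sum. On $Z'$, the sign of $\nu_t$ is thus the sign of a sum of at most $2m-2$ product functions of $x_{<u}$.

For $m=1$ this sum is empty, which is impossible. So the first case applies and one step suffices.

For $m\ge2$, Lemma B.2 gives a function $p(x_{<u})$ with this sign on $Z'$. Then

$$\sum_x\nu_t(x)\,\mathbf 1[x_u=x_u^*,\,x_t=x_t^*]\,p(x_{<u})>0,$$

so some marginal on at most $\deg p+2$ times is nonzero. For $m=2$, this is at most three times. In general, $u-1\le L-2$ and $n-\lfloor n/M\rfloor$ is nondecreasing in $n$. Hence $\deg p+2\le L-\lfloor(L-2)/(2m-2)\rfloor$.

We turn to the lower bounds.

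**Lemma B.3.** *There is a blind pair of $m$-mode opponents with horizon $2m-1$ and order $2m-2$, whose steps are independent under each mode.*

*Proof.* Put $n=2m-1$. Opponent $\theta$ draws $i\in\{0,\dots,n\}$ with $(-1)^i=\theta$, with probability $\binom ni2^{1-n}$. It observes only the time and plays $n$ independent Bernoulli$(i/n)$ bits.

For a pattern on $r$ times, the difference between the two opponents' probabilities is a nonzero multiple of the $n$th finite difference of a polynomial of degree $r$. This vanishes for $r<n$ and not for $r=n$. ∎

Taking $m=2$ gives $H^*(2,L)\ge3$.

**Lemma B.4.** *Let $P_1,\dots,P_m$ be the record laws of $m$ modes in an $n$-step game that the agent cannot influence. Let $D=\sum_jc_jP_j$, where $c_j\ne0$ and $\sum_j|c_j|=1$. Suppose $\Psi\ne0$ has vanishing $h$-marginals and $\Psi D>0$ on its support. Then there is a blind pair of $m$-mode opponents with horizon $n+1$ and order $h+1$. Its modes are deterministic if the given ones are.*

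*Proof.* Rescale $\Psi$ so that $\Psi=gD$, where $0\le g\le1$ and $g=0$ outside the support of $\Psi$.

Both opponents draw mode $j$ with probability $|c_j|$ and follow it for $n$ steps, producing a record $z$. The game then shows the observation *ask* with probability $g(z)$, and *idle* otherwise. On *idle*, all modes play $0$. On *ask*, mode $j$ of opponent $\theta$ plays $\theta\operatorname{sign}c_j$.

The two laws agree on the first $n$ steps and on all records ending in *idle*. For $a=\pm1$,

$$P_+(z,\textit{ask},a)-P_-(z,\textit{ask},a)=a\,g(z)D(z)=a\,\Psi(z).$$

The laws therefore differ, but agree on every set of $h+1$ times. ∎

**Lower bound for $m\ge3$.** Put $n=L-1$ and $d=m-1$. Take $\Psi$ from Theorem 3.3(ii), and a finite set $F\subset\mathbb Q^d$ such that $F^n$ contains its support.

The opponent observes only the time and has actions $F\cup\{\bot\}$. For $y=(y_1,\dots,y_d)\in F$, set $y_0=0$. Mode $j\in\{0,\dots,d\}$ plays

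$$y\in F\text{ with probability }\delta_y\,e^{y_j},\qquad \bot\text{ otherwise},\tag{3}$$

where the numbers $\delta_y>0$ are small enough for this to define probabilities. With $c_0=1/m$ and $c_1=\dots=c_d=-1/m$,

$$D(z)=\frac1m\Big(\prod_t\delta_{z_t}\Big)f(z_1+\dots+z_n)\qquad\text{on }F^n .$$

The function $f$ has no rational zero, since $e$ is transcendental and $d\ge2$. Hence $\Psi D>0$ on the support of $\Psi$. Lemma B.4 gives a blind pair of order $n-\lfloor n/m\rfloor$. Thus $H^*(m,L)\ge L-\lfloor(L-1)/m\rfloor$. ∎

### B.3 Proof of Theorem 3.2

We modify Lemma B.4 so that the game almost always asks.

**First phase.** Take $m=3$ and $n=3h$. For a large integer $R$, consider the three symbols $(-R,-R)$, $(R,0)$ and $(0,R)$. Apply Theorem 3.3(ii) at each of the three records that repeat one of these symbols $n$ times, and add the resulting functions. Their signs agree, so the sum $\Psi$ is nonzero at all three records. Its $h$-marginals vanish, since $2h-1\ge h$.

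Put $\kappa=1-3e^{-R}$. In (3), give the three symbols the weights $\delta_y=\kappa$, $\kappa e^{-R}$ and $\kappa e^{-R}$, respectively. Each mode then plays its own symbol with probability $\kappa$ and each of the other two with probability $\kappa e^{-R}$. The total is less than one, so the remaining $\delta_y$ can be chosen small and positive.

At each of the three constant records, $|D|\to1/3$ as $R\to\infty$. Write $\Psi=gD$ as before, and fix $R$ so that

$$\sum_{z:\,g(z)>0}|D(z)|\ge1-\varepsilon/2 .$$

**Second phase.** Add $N$ steps. Given $z$, the game draws a set $U\subseteq[N]$. It shows *ask* at the times in $U$ and *idle* at the others. The opponents draw their modes and answer as in Lemma B.4.

If $g(z)=0$, take $U=\emptyset$. Otherwise, for $i=1,\dots,h$, with probability $\gamma_i(z)$ the game includes each time independently with probability $i/h$. With the remaining probability, it takes a uniformly random singleton. We choose the $\gamma_i$ to solve the linear system

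$$\sum_{i=1}^h\gamma_i\Big(\frac ih\Big)^l+\mathbf 1[l=1]\,\frac{1-\sum_i\gamma_i}{N}=\frac{g(z)}{2h}\sum_{i=1}^h\Big(\frac ih\Big)^l,\qquad l=1,\dots,h.\tag{4}$$

As $N\to\infty$, this tends to an invertible Vandermonde system with solution $\gamma_i=g(z)/(2h)$. There are finitely many $z$. So for large $N$, all the solutions satisfy $\gamma_i>0$ and $\sum_i\gamma_i<1$.

**Indistinguishability.** The left side of (4) is the probability that $U$ contains $l$ given times. Consider an ask/idle pattern on at most $h$ times that contains an *ask*. By inclusion–exclusion, its probability given $z$ is $g(z)$ times a constant independent of $z$.

Now fix the values of at most $h$ steps of the record. If none is an *ask*, or if the specified answers conflict, both opponents give the event the same probability. Otherwise the difference of probabilities is a constant times a marginal of $gD=\Psi$ on at most $h$ coordinates, and is zero.

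**Gap.** Let $a$ be the opponent's common answer at the times in $U$, with $a=0$ if $U=\emptyset$. Pay $(1+b\,a\operatorname{sign}D(z))/2$. The expected return is $(1+b\theta\Delta)/2$, where

$$\Delta=\sum_z|D(z)|\Pr(U\ne\emptyset\mid z)\ge(1-\varepsilon/2)\big(1-(1-1/h)^N\big).$$

This is at least $1-\varepsilon$ for large $N$. ∎

### B.4 Proof of Theorem 3.3

Throughout, $d=m-1\ge2$ and $S=\{s\in\mathbb R^d:f(s)=0\}$. The unit vectors are $\mathbf e_1,\dots,\mathbf e_d$. We first show that fewer than $m$ exponents cannot describe $S$.

**Lemma B.5.** *Let $F(s)=\sum_{l=1}^rp_l(s)e^{\lambda_l\cdot s}$, with $r\le d$, distinct $\lambda_l\in\mathbb R^d$ and polynomials $p_l$. If $F$ vanishes on a nonempty relatively open subset of $S$, then every $p_l$ is zero.*

*Proof.* Let $S_{\mathbb C}$ be the zero set of $f$ in $\mathbb C^d$. Coordinatewise exponentiation makes it a covering of

$$X=\Big\{y\in(\mathbb C\setminus\{0\})^d:\ \sum_jy_j=1\Big\},$$

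whose fibers are cosets of $2\pi i\mathbb Z^d$. The manifold $X$ is connected, being a complex affine space with finitely many hyperplanes removed. Since $d\ge2$, for each $j$ there is a point of $\{\sum_l y_l=1\}$ where only $y_j$ vanishes. A small loop around $y_j=0$ there lifts to a path from some $s$ to $s+2\pi i\mathbf e_j$. Hence $S_{\mathbb C}$ is connected.

Near a real point, $S_{\mathbb C}$ is the graph of $s_d=\log(1-\sum_{j<d}e^{s_j})$. The identity theorem therefore gives $F=0$ on all of $S_{\mathbb C}$.

Suppose some $p_l\ne0$. Consider all functions of the stated form that vanish on $S_{\mathbb C}$, with the same $\lambda_l$ and with complex polynomials of degree at most $\max_l\deg p_l$. They form a nonzero finite-dimensional space, which is preserved by the commuting translations by $2\pi i\mathbf e_j$. Replace $F$ by a common eigenvector, with eigenvalues $\zeta_j$. Then

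$$e^{2\pi i\lambda_{lj}}\,p_l(s+2\pi i\mathbf e_j)=\zeta_j\,p_l(s).$$

Comparing leading terms gives $\zeta_j=e^{2\pi i\lambda_{lj}}$ whenever $p_l\ne0$. So each $p_l$ is periodic in every variable, hence constant. Also, the exponents that occur differ by integer vectors.

Dividing by one exponential gives a nonzero Laurent polynomial in $y$ that has at most $d$ terms and vanishes on $X$. It is divisible by $1-\sum_jy_j$. The Newton polytope of a product is the Minkowski sum of the Newton polytopes of its factors, so this polynomial's polytope has dimension $d$. That requires at least $d+1$ terms, a contradiction. ∎

The next lemma allows values in an arbitrary totally ordered real vector space. This is needed because the separation argument below may produce infinitely large ratios. Recall that a subspace is *convex* if it contains every element lying between two of its elements. The quotient by a convex subspace is again totally ordered.

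**Lemma B.6.** *Let $V$ be a totally ordered real vector space, let $k\ge1$, and let $N$ be a finite set with $|N|<km$. For $t\in N$ and $g\in\mathbb Q^d$, let $T_t^g$ be commuting order-preserving linear automorphisms of $V$, with $T_t^{g+g'}=T_t^gT_t^{g'}$. For $q:\mathbb Q^d\to V$, define*

$$(\partial_t^gq)(s)=T_t^gq(s+g)-q(s).$$

*Suppose that*

$$\Big(\prod_{t\in U}\partial_t^{g_t}\Big)q=0\quad\text{for all }g_t\text{ and all }U\subseteq N\text{ with }|N\setminus U|<k.\tag{5}$$

*Suppose also that $f(s)q(s)\ge0$ at all rational points of an open set $\Omega$ that meets $S$. Then $q=0$.*

*Proof.* We use induction on $|N|$. If $|N|<k$, take $U=\emptyset$ in (5). Otherwise, suppose $q\ne0$. We first establish three facts that use only (5).

**(a) Normalization.** Fix $t_0\in N$. Replace $q(s)$ by $T_{t_0}^sq(s)$, and replace $T_t^g$ by $T_t^gT_{t_0}^{-g}$. This preserves (5) and all signs. So we may assume that every $T_{t_0}^g$ is the identity. Let $\mathcal G$ be the group generated by the $T_t^g$.

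**(b) Finitely many values control the rest.** Put

$$\omega=\sum_{s\in\{0,\dots,|N|-1\}^d}|q(s)|.$$

We claim that each $s$ satisfies $|q(s)|\le C\gamma\omega$ for some real $C>0$ and some $\gamma\in\mathcal G$.

Fix $g=\mathbf e_j/M$, where $M$ is a positive integer. Let $Y$ shift the argument by $g$, and put $y_t=T_t^{-g}$. By (5), the operator $\chi(Y)=\prod_{t\in N}(Y-y_t)$ annihilates $q$. The ring $\mathbb R[\mathcal G][Y^{\pm1}]/(\chi)$ is free over $\mathbb R[\mathcal G]$ with basis $1,Y,\dots,Y^{|N|-1}$. In this basis, the elements $1,Y^M,\dots,Y^{M(|N|-1)}$ have determinant

$$\beta=\prod_{t<t'}\big(y_t^{M-1}+y_t^{M-2}y_{t'}+\dots+y_{t'}^{M-1}\big).$$

This is a polynomial identity in the $y_t$, obtained by dividing two Vandermonde determinants.

By Cramer's rule, for every integer $l$, the value $\beta q(s+lg)$ is an $\mathbb R[\mathcal G]$-combination of the values $q(s+i\mathbf e_j)$ with $0\le i<|N|$. Since $\beta$ is a nonempty sum of group elements, $|\beta v|\ge\gamma|v|$ for some $\gamma\in\mathcal G$ and all $v$. So $|q(s+lg)|$ is bounded by a nonnegative combination of $\mathcal G$-images of the $|q(s+i\mathbf e_j)|$.

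Apply this in each coordinate in turn, and bound the resulting finite sum by a multiple of its largest term. This proves the claim. In particular, $\omega>0$. We restrict $V$ to the invariant subspace of all $v$ with $|v|\le C\gamma\omega$ for some $C$ and $\gamma$.

**(c) Splitting.** Partition $N$ into classes, fix any $g$, and define $Y$ and $y_t$ as above. Let $\rho$ be the product of the differences $y_t-y_{t'}$ over unordered pairs in different classes, with either orientation for each pair. We claim that

$$\rho q=\sum_cq_c,$$

where $q_c$ satisfies (5) with the class $c$ in place of $N$.

For two classes, let $\chi_1$ and $\chi_2$ be the corresponding factors of $\chi$. Their resultant is $\pm\rho$. Hence $\rho=A_1\chi_1+A_2\chi_2$ for some polynomials $A_1,A_2$ in $Y$ over $\mathbb R[\mathcal G]$. Take $q_1=A_2\chi_2q$ and $q_2=A_1\chi_1q$. Equation (5) for $q_1$ follows from (5) for $q$ by adding the second class to $U$, and likewise for $q_2$. Iterating proves the claim. Note that $q_c=0$ whenever $|c|<k$.

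We now distinguish two cases.

**Case 1: every $\gamma\in\mathcal G$ satisfies $\gamma\omega\le C\omega$ for some real $C$.**

Every $|v|$ is then bounded by a real multiple of $\omega$. So $\phi(v)=\inf\{C\in\mathbb R:v\le C\omega\}$ is a monotone linear functional with $\phi(\omega)=1$. Applying $\gamma$ to $(\phi(v)-\epsilon)\omega\le v\le(\phi(v)+\epsilon)\omega$ shows that $\phi(\gamma v)=\phi(\gamma\omega)\phi(v)$. Therefore

$$\phi(T_t^gv)=e^{-\lambda_t\cdot g}\phi(v)\qquad\text{for some }\lambda_t\in\mathbb R^d.$$

The real function $\phi\circ q$ is nonzero, because $\phi(\omega)=1$. It satisfies (5) with these scalars in place of the $T_t^g$.

Apply (c) to this function, grouping the indices with equal $\lambda_t$. Choose $g$ so that $\lambda_t\cdot g$ differs between classes. Then $\rho$ is a nonzero real number. For each class, $e^{-\lambda_c\cdot s}q_c(s)$ is annihilated by all $|c|$-fold differences, so it is a polynomial on $\mathbb Q^d$. At most $m-1=d$ classes have size at least $k$.

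Thus $\phi\circ q$ is an exponential polynomial with at most $d$ exponents. By continuity, its product with $f$ is nonnegative throughout $\Omega$. Since $f$ changes sign across $S$, this exponential polynomial vanishes on $S\cap\Omega$. That contradicts Lemma B.5.

**Case 2: some $\gamma\omega$ exceeds every real multiple of $\omega$.**

Among the finitely many operators $T_t^{\pm\mathbf e_j}$, choose $\eta$ to maximize $\eta\omega$. For rational $a$, write $\eta^a$ for the corresponding operator $T_t^{\pm a\mathbf e_j}$. Each map $a\mapsto T_t^{a\mathbf e_j}\omega$ is monotone. Together with commutativity, this shows that every $\gamma\in\mathcal G$ satisfies

$$\eta^{-M}\omega\le\gamma\omega\le\eta^M\omega\quad\text{for some integer }M.$$

It follows that $\eta^a\omega>C\omega$ for all rational $a>0$ and all real $C$. Otherwise, iterating the reverse inequality would put us in Case 1.

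Define the *level* of $v$ by

$$\ell(v)=\inf\{a\in\mathbb Q:|v|\le\eta^a\omega\}\in\mathbb R\cup\{-\infty\}.$$

The following properties are immediate from the preceding inequalities and commutativity:

- Nonzero real scalars preserve the level, and $\ell(v+v')\le\max\{\ell(v),\ell(v')\}$.
- If $\ell(v)<\ell(v')$, then $|v|<|v'|$.
- $\ell(\gamma v)=\ell(v)+\ell(\gamma\omega)$, and $\ell(\gamma\omega)$ is finite.

Consequently,

$$\ell(T_t^gv)=\ell(v)-\lambda_t\cdot g\qquad\text{for some }\lambda_t\in\mathbb R^d.$$

We have $\lambda_{t_0}=0$, while some $\lambda_t\ne0$ because $\ell(\eta\omega)=1$. Grouping indices with equal $\lambda_t$ therefore gives at least two classes. Pass to the quotient by the convex invariant subspace $\{\ell=-\infty\}$. The function $q$ remains nonzero, since $\ell(\omega)=0$.

Apply (c), again with $\lambda_t\cdot g$ distinct between classes. Orient each factor $y_t-y_{t'}$ so that $\lambda_t\cdot g>\lambda_{t'}\cdot g$. For $v\ne0$, the vector $y_tv$ has larger level than $y_{t'}v$. So $(y_t-y_{t'})v$ is nonzero and has the sign of $v$. Thus $\rho q=\sum_cq_c$ is nonzero and has the same signs as $q$.

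For each nonzero $q_c$, choose $t_c\in c$ and put $\tilde q_c(s)=T_{t_c}^sq_c(s)$. As in (a), this function satisfies (5) for the class $c$ with the operators $T_t^gT_{t_c}^{-g}$. These operators preserve levels. By (b), the level of $\tilde q_c$ therefore attains a finite maximum $a_c$. Hence

$$\ell(q_c(s))\le a_c+\lambda_c\cdot s,\tag{6}$$

with equality exactly when $\ell(\tilde q_c(s))=a_c$.

The affine functions in (6) are distinct. By Lemma B.5, the product of their pairwise differences does not vanish on all of $S\cap\Omega$. So there is an open set $\Omega'\subseteq\Omega$, meeting $S$, on which one of them is strictly the largest. Call its class $c$.

Let $\bar q$ be the image of $\tilde q_c$ in the totally ordered space $\{\ell\le a_c\}/\{\ell<a_c\}$. It is nonzero and satisfies (5) for the class $c$. Suppose $s\in\Omega'$ is rational and $\bar q(s)\ne0$. Then $q_c(s)$ has larger level than every other summand of $\rho q(s)$, so $\bar q(s)$ has the sign of $q(s)$. Therefore $f\bar q\ge0$ at the rational points of $\Omega'$. Since $|c|<|N|$, the induction hypothesis gives $\bar q=0$, a contradiction. ∎

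**Proof of (ii).** Put $k=\lfloor n/m\rfloor+1$, so that $n<km$. Write $\Sigma z=z_1+\dots+z_n$. Let $\mathcal R$ be the space of finitely supported real functions on $(\mathbb Q^d)^n$, and let $[z]\in\mathcal R$ be the indicator of $z$. Define:

- $J$, the subspace of functions with vanishing $(n-k)$-marginals;
- $\mathcal C$, the cone of functions $\Psi$ with $\Psi(z)f(\Sigma z)\ge0$ everywhere;
- $\Lambda$, the group of translations by vectors $z$ with $\Sigma z=0$;
- $\mathcal A$, the set of nonzero nonnegative combinations of elements of $\Lambda$.

Both $J$ and $\mathcal C$ are $\Lambda$-invariant, and $\mathcal A$ is closed under sums and products. Put $v_0=f(\Sigma z^0)[z^0]$. This is a nonzero element of $\mathcal C$, because $f$ has no rational zero.

Suppose the required $\Psi$ does not exist. Then $\mathcal C+J$ is disjoint from $-\mathcal Av_0$. Otherwise $av_0+c\in J$ for some $a\in\mathcal A$ and $c\in\mathcal C$. This function lies in $\mathcal C$ and is nonzero at a $\Lambda$-translate of $z^0$, so translating it back would give $\Psi$.

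By Zorn's lemma, choose a maximal $\Lambda$-invariant convex cone $\mathcal P\supseteq\mathcal C+J$ disjoint from $-\mathcal Av_0$. We claim that $\mathcal P\cup-\mathcal P=\mathcal R$. If neither $v$ nor $-v$ belonged to $\mathcal P$, maximality would give

$$p+av=-bv_0,\qquad p'-a'v=-b'v_0,$$

with $p,p'\in\mathcal P$ and $a,a',b,b'\in\mathcal A$. Then $-(a'b+ab')v_0=a'p+ap'\in\mathcal P$, a contradiction.

Thus $V=\mathcal R/(\mathcal P\cap-\mathcal P)$ is totally ordered, $\Lambda$ acts on it by order-preserving automorphisms, and the image of $v_0$ is nonzero. Let $q(s)$ be the image of $[(s,0,\dots,0)]$. Then $fq\ge0$ everywhere and $q(\Sigma z^0)\ne0$.

Let $T_t^g\in\Lambda$ add $g$ to coordinate $t$ and subtract $g$ from coordinate $1$. The left side of (5), evaluated at $s$, is the image of an alternating sum of indicators. The sum runs over the cube based at $(s,0,\dots,0)$ with an edge $g_t$ in each coordinate $t\in U$. If $|U|>n-k$, every set of $n-k$ coordinates misses some $t\in U$. The alternating sum then belongs to $J$, and its image is zero.

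Lemma B.6, with $N=[n]$ and $\Omega=\mathbb R^d$, now gives $q=0$, a contradiction. This proves (ii).

**Proof of (i).** The upper bound is Lemma B.2. For the lower bound, take $\Psi$ from (ii) and a finite product set containing its support. On this set, $f(\Sigma z)$ is a nowhere-zero signed sum of $m$ positive product functions. Any $p$ with the same sign satisfies $\sum_z\Psi(z)p(z)>0$. Its degree must therefore exceed $n-\lfloor n/m\rfloor-1$. ∎

### B.5 Proof of Proposition 4.1

**Upper bound.** Use $t$, $Z$ and $c_j$ from B.2. For $x\in Z$, let $M_i(x)$ be the set of modes, from both opponents, that are consistent with $x_{\le i}$. By (2), the coefficients in $M_i(x)$ sum to zero for every $i<t$.

Each strict decrease of this set before time $t$ therefore removes a mode with positive coefficient. The nonempty set $M_{t-1}(x)$ still contains such a mode. So there are at most $m-1$ strict decreases before time $t$, and at most $m$ in total.

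Choose $x\in Z$ with $M_t(x)$ minimal under inclusion. Its steps at the times of strict decrease exclude every mode outside $M_t(x)$. If $x'\in Z$ agrees with $x$ at those times, then $M_t(x')\subseteq M_t(x)$, and minimality forces equality. All such $x'$ give $\nu_t$ the same sign. The marginal on those times is therefore nonzero, and Lemma B.1 applies.

**Lower bound.** Put $r=m-1$ and $n=4r^3$. Minsky & Papert (1969) prove that the OR of $r$ ANDs, on disjoint blocks of $4r^2$ bits, has threshold degree at least $r$. By linear programming duality, there is a nonzero $\Psi$ on $\{0,1\}^n$ with vanishing $(r-1)$-marginals that is nonnegative where this function is true and nonpositive where it is false.

Let the game show the opponent independent uniform bits $z_1,\dots,z_n$, one per step. Mode $0$ always says *yes*. Mode $j\ge1$ says *no* exactly when the current bit lies in block $j$ and equals zero. Take $c_0=-1/(2r+1)$ and $c_j=2/(2r+1)$. On records in which every answer is *yes*,

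$$D=\frac{2^{-n}}{2r+1}\Big(2\sum_{j=1}^r\mathrm{AND}_j(z)-1\Big).$$

Place $\Psi$ on these records and extend it by zero. Lemma B.4 gives a blind pair of order $r$ with deterministic modes. ∎

### B.6 Proof of Proposition 4.2

Let $\nu\ne0$ be the difference of two record laws. Choose an event of nonzero $\nu$-measure that fixes the steps at as few times $t_1<\dots<t_r$ as possible. Put $l=\lceil r/2\rceil$.

Under each mode, the $l$ odd-numbered constraints are conditionally independent given the even-numbered ones. Keeping all even-numbered constraints and a subset $I\subseteq[l]$ of the odd-numbered ones therefore gives $\nu$-measure

$$\sum_jc_j'\prod_{i\in I}u_{ij},$$

for suitable numbers $c_j'$ and $u_{ij}$, with at most $2m$ values of $j$. By minimality, this is nonzero only for $I=[l]$. Consider the matrix

$$M_{ab}=\sum_jc_j'\prod_{i\le a}u_{ij}\prod_{i>b}u_{ij},\qquad 0\le a,b\le l.$$

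It has rank at most $2m$. It is also triangular with nonzero diagonal. Hence $l+1\le2m$ and $r\le4m-2$. Lemma B.1 gives the regret bound, and Lemma B.3 gives the blind pair. ∎

## C Limitations and Future Work

1. For $m\ge3$, the fraction of a long episode that can be discarded lies between $1/(2m-2)$ and $1/m$. We do not determine the exact constant.
2. The proof of Theorem 3.3 is nonconstructive. It gives no bound on the alphabets or the gap in Theorem 3.1, or on the horizon in Theorem 3.2. We do not claim that a constant gap can persist for fragments of linear size.
3. The lower bounds concern worst-case games and learners that retain only fragments across episodes. They do not predict failure on the benchmarks of Jing et al.
4. The upper bounds assume an exact posterior, a library containing the true opponent, and no eviction from the context. Their constants depend on the instance.
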